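# Stochastic Optimization under Reference Lipschitzness Alone: Minimax Rates and an Osgood Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Deng handle non-Lipschitz stochastic problems by assuming that two samples have similar subgradient norms. Their rates still contain a Lipschitz constant on a large ball. We ask whether comparable norms suffice on their own, with no bound on the size or the direction of the subgradients. Suppose that wherever one convex loss has slope $s$, every other loss has slope at most $s+\mathcal S(s)$. We determine the dimension-free minimax risk for every growth function $\mathcal S$, up to absolute constants in front and in one exponent. The risk tends to zero if and only if $\int^\infty ds/\mathcal S(s)=\infty$. With $K$ samples and minimizers within distance $D$, it is $\Theta(\sigma D\log K/\sqrt K)$ for $\mathcal S\equiv\sigma$, and $K^{-1/(2+\Theta(\kappa))}$ for $\mathcal S(s)=\sigma+\kappa s$. The same integral test decides whether stationary points of weakly convex problems can be found with a dimension-free number of samples.

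## 1 Introduction

We consider the expected-loss problem
$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E_{\xi\sim\Xi}[f(x,\xi)],\tag{1}$$
where each loss $f(\cdot,\xi)$ is convex or weakly convex and may grow arbitrarily fast.

Guarantees for (1) usually start from a bound on the stochastic subgradients or on their variance. The bound may be global [9], may grow with $\|x\|$ [1, 11], or may be imposed only at a solution [3]. Gao and Deng [13] propose a condition of another kind, *reference Lipschitz continuity*. For the subgradient model, it asks that the subgradient norms $\mathsf{Lip}(x,\xi)$ and $\mathsf{Lip}(x,\xi')$ of two samples be close. A reference sample $\xi'$ can then set a safe stepsize for $\xi$. The resulting rate is proportional to the supremum of $\mathsf{Lip}$ over a ball containing most of the iterates.

Is that supremum needed, or **does agreement between the norms already control the number of samples?** One might expect norms to be useless, since the vectors $v$ and $-v$ have the same norm however long they are. On the other hand, a convex function that is bounded below is determined by its slope, up to an additive constant [4, 15]. So convexity links norms to directions. We measure the statistical strength of this link.

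### 1.1 Contributions

We require the comparison for every pair of samples, and we let the tolerance grow with the reference norm:
$$\mathsf{Lip}(x,\xi)\le \mathsf{Lip}(x,\xi')+\mathcal S\big(\mathsf{Lip}(x,\xi')\big).$$
Put
$$\sigma:=\mathcal S(0),\qquad N(\lambda):=\int_0^\lambda\frac{ds}{\mathcal S(s)}.$$

1) For convex losses with minimizers within distance $D$, the stochastic proximal point method, followed by one step on a reference sample, has expected error
$$\mathcal O\Big(D\inf_{\lambda>0}\Big\{\frac{\lambda}{\sqrt K}+\sigma e^{-cN(\lambda)}\Big\}\Big).$$
The bound contains no Lipschitz constant, gradient variance or dimension.

2) For every $\mathcal S$, we prove a lower bound of the same form with a different absolute constant in the exponent. It applies to every algorithm, even one that sees the sampled losses in full. **Table 1** lists consequences.

3) For weakly convex losses, a dimension-free number of samples suffices for every stationarity tolerance if and only if $N(\infty)=\infty$. This is Osgood's condition that the equation $\dot s=\mathcal S(s)$ does not blow up.

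| Tolerance $\mathcal S(s)$ | Minimax risk as $K\to\infty$, in units of $\sigma D$ |
|---|---|
| $\sigma$ | $\Theta(\log K/\sqrt K)$ |
| $\sigma(1+s/\sigma)^a$, $0<a<1$ | $\Theta_a\big((\log K)^{1/(1-a)}/\sqrt K\big)$ |
| $\sigma+\kappa s$, $\kappa>0$ | $K^{-1/(2+\Theta(\kappa))}$ |
| $(e+s)\log(e+s)$ | $(\log K)^{-\Theta(1)}$ |
| any $\mathcal S$ with $N(\infty)<\infty$ | bounded away from $0$ |

*Table 1: Rates when only the subgradient norms are compared.*

**Other related works.** The closest result on convex functions is due to Daniilidis and Drusvyatskiy [8], who show that close slopes imply close function values. Their error stays positive when the tolerance is fixed, so it does not show that sampling drives the risk to zero.

For stochastic proximal point methods, Asi and Duchi [3] replace the Lipschitz constant by $\mathbb E\|f'(x^\star,\xi)\|^2$. Later analyses use similarity of the gradient vectors or generalized smoothness [16, 19]. These results give no uniform rate on our class. In particular, the gradient variance at the solution is unbounded on it, even for constant $\mathcal S$ (**Remark 3**).

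Scaling by an independent sample goes back to Andradóttir [2]. Our sample model is the global oracle of [12]. The proofs borrow three standard tools: the Pasch–Hausdorff envelope [17], doubling of variables with a concave modulus [7, 14], and the unseen-coordinates argument [18].

## 2 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, $f^\star:=\inf f$, and $x^1$ is a given initial point. The slope of $h$ is $|\partial h|(x):=\operatorname{dist}(0,\partial h(x))$, with value $+\infty$ if $\partial h(x)=\emptyset$. We write $\mathsf{Lip}(x,\xi)$ for the slope of $f(\cdot,\xi)$ at $x$. This is the Lipschitz constant of the subgradient model built from the shortest subgradient. For differentiable losses it equals $\|\nabla f(x,\xi)\|$. All minimizers are selected measurably.

**Envelope smoothing.** Let $h$ be proper, closed, convex and bounded below. For $\lambda>0$, its Pasch–Hausdorff envelope is
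$$h^\lambda(x):=\min_y\{h(y)+\lambda\|y-x\|\}.\tag{2}$$
It is convex and is the largest $\lambda$-Lipschitz minorant of $h$.

**Lemma 2.1.** *Let $y$ attain the minimum in (2).*

1. *We have $|\partial h^\lambda|=\min\{|\partial h|,\lambda\}$, and $h^\lambda=h$ wherever $|\partial h|\le\lambda$.*
2. *We have $|\partial h|(y)\le\lambda$.*
3. *The function $\lambda\mapsto h^\lambda(x)$ is concave and nondecreasing, and $\|y-x\|$ is a supergradient of it.*

For $h=f(\cdot,\xi)$, we denote the envelope by $f^\lambda(\cdot,\xi)$ and the minimizer by $y_\xi^\lambda(x)$. We also set
$$r_\xi^\lambda(x):=\|y_\xi^\lambda(x)-x\|,\qquad F^\lambda(x):=\mathbb E f^\lambda(x,\xi).$$

**Assumptions.** Fix a continuous nondecreasing function $\mathcal S$ on $[0,\infty)$ with $\sigma=\mathcal S(0)>0$.

- **A1:** We receive i.i.d. samples $\xi^1,\dots,\xi^K$. The losses are finite on $\mathbb R^n$, and $f(x,\cdot)$ is integrable for each $x$.
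- **A2 (reference growth):** $\mathsf{Lip}(x,\xi)\le\mathsf{Lip}(x,\xi')+\mathcal S(\mathsf{Lip}(x,\xi'))$ for all $x,\xi,\xi'$.

**Remark 1.** The condition in [13] is $\mathbb E|\mathsf{Lip}(x,\xi)-\mathsf{Lip}(x,\xi')|^2\le\sigma^2$ at each $x$. That form alone gives no bound on the risk. Take $f(x,\xi)=G|x-\xi|$, where $\xi$ has a density on $[-D,D]$. The condition then holds with $\sigma=0$. Two positive densities with bounded ratios and different medians force a risk of at least $c_KGD$ for some $c_K>0$, and $G$ is arbitrary. This is why **A2** concerns all pairs of samples.

**Remark 2.** **A2** holds with constant $\mathcal S$ for $h(x)+\langle\xi,x\rangle$ with bounded $\xi$, whatever the growth of $h$. It holds with affine $\mathcal S$ for $\|A_\xi(x-c_\xi)\|^p$ with $p\ge2$, bounded $c_\xi$, and square matrices $A_\xi$ whose singular values lie in a fixed compact subset of $(0,\infty)$. It typically fails for losses that depend on a single linear measurement.

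**Structure of the paper.** **Section 3** gives the algorithm and its rate for convex losses. **Section 4** gives the lower bound. **Section 5** treats weakly convex losses. Proofs are in the appendix.

## 3 Convex optimization under reference growth

In this section and the next we assume the following.

- **B1:** Every loss is convex. The function $f$ and every loss have a minimizer within distance $D$ of $x^1$.

Consider the stochastic proximal point iteration [3, 5]
$$x^{k+1}=\operatorname*{arg\,min}_x\Big\{f(x,\xi^k)+\frac\gamma2\|x-x^k\|^2\Big\},\qquad \bar x:=\frac1K\sum_{k=1}^Kx^k.\tag{3}$$
Without any Lipschitz assumption, its usual analysis controls the mean of the envelopes.

**Lemma 3.1.** *Under **A1** and **B1**, the choice $\gamma=\lambda\sqrt K/D$ gives $\mathbb E F^\lambda(\bar x)-f^\star\le\lambda D/\sqrt K$.*

This says little about $f(\bar x)$, because $\bar x$ may lie where the losses are steep. A reference sample supplies a repair. At $y_\xi^\lambda(x)$ one loss has slope at most $\lambda$, so **A2** bounds the slopes of all losses there.

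**Lemma 3.2.** *Under **A1**, **A2** and **B1**, for all $x$ and $\lambda>0$,*
$$\mathbb E_\xi f\big(y_\xi^\lambda(x)\big)\le F^\lambda(x)+\big(\lambda+2\mathcal S(\lambda)\big)\,\mathbb E_\xi r_\xi^\lambda(x).\tag{4}$$
*If $z$ minimizes one of the losses and $\|z-x^1\|\le D$, then $f(z)\le\mathbb E[\min f(\cdot,\xi)]+2\sigma D$.*

### 3.1 Bias of the envelope

We next bound how far $F^\lambda$ can fall below $f^\star$. Since $r_\xi^\lambda$ is the derivative of the envelope in $\lambda$, relation (4) is a differential inequality for this bias. It is good enough where $\mathcal S(\lambda)\gtrsim\lambda$. For constant $\mathcal S$, however, it gives only a bias of order $1/\lambda$. To obtain exponential decay, we show that the repair step for one loss also lowers the envelopes of the others, unless the step is extremely short.

**Lemma 3.3.** *Let $h_1,h_2$ be convex and $\lambda$-Lipschitz. Suppose their slopes differ by at most $\eta\lambda$ everywhere, where $0<\eta\le1/84$, and that both slopes are at most $\lambda/32$ at a point $z$. Put $u=h_1-h_2$. If $x,y$ lie within distance $R$ of $z$ and $r=\|x-y\|>0$, then*
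$$u(x)-u(y)\le\lambda r\Big(\frac13+7\eta\log\frac{9R}{r}\Big).$$

The point $z$ need not be a minimizer. We can therefore apply the lemma at each level $\lambda$, with $R$ controlled by the bias at a lower level. Chaining the levels produces the integral $N$.

**Lemma 3.4.** *There is an absolute constant $c_1>0$ such that, under **A1**, **A2** and **B1**,*
$$f^\star-F^\lambda(x)\le2\sigma D\,e^{-c_1N(\lambda)}\qquad\text{for all }x\text{ and }\lambda>0.$$

### 3.2 Algorithm design and analysis

The factor $\lambda+2\mathcal S(\lambda)$ in (4) can be much larger than $\lambda$. We cancel it by drawing the level of the repair step at random.

> **Algorithm 1: Proximal point method with a final reference step**
>
> **Input:** $x^1$ and a level $\lambda$ with $N(\lambda)\ge1$.
>
> 1. Compute $\bar x$ from (3), using $\gamma=\lambda\sqrt K/D$ and the samples $\xi^1,\dots,\xi^{K-1}$.
> 2. Define $\lambda_0\in(0,\lambda)$ by $\int_{\lambda_0}^\lambda\frac{ds}{s+2\mathcal S(s)}=\frac14$. Draw $s\in[\lambda_0,\lambda]$ with density $\frac4{s+2\mathcal S(s)}$.
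> 3. Return $y\in\operatorname*{arg\,min}_x\{f(x,\xi^K)+s\|x-\bar x\|\}$.

**Theorem 3.1.** *Under **A1**, **A2** and **B1**, Algorithm 1 is well defined and, with $c=c_1/16$,*
$$\mathbb E f(y)-f^\star\le\frac{5\lambda D}{\sqrt K}+8\sigma D\,e^{-cN(\lambda)}.$$
*If $N(\lambda)<1$, the minimizer of $f(\cdot,\xi^1)$ nearest to $x^1$ satisfies the same bound.*

The theorem counts samples. Each step solves a convex subproblem involving one loss, and we do not count the cost of solving it.

## 4 Lower bounds under reference growth

Let $\mathfrak R_K$ be the minimax value of $\mathbb Ef(y)-f^\star$ over problems satisfying **A1**, **A2** and **B1**, with a supremum over the dimension. The algorithm may be randomized and may use the $K$ sampled functions in any way.

**Theorem 4.1.** *There are absolute constants $c',C>0$ such that, for every $\mathcal S$, $D$, $K$ and $\lambda>0$,*
$$\mathfrak R_K\ge c'D\min\Big\{\frac\lambda{\sqrt K},\ \sigma e^{-CN(\lambda)}\Big\}.$$

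The construction starts from two opposite linear functions $\pm\langle b,w\rangle$ on a cross-polytope with shrinking axes. In the interior, their slopes are equal and their gradients cancel. On the boundary, the last nonzero coordinate determines both slopes up to the tolerance. Each new axis raises the interior slope but reduces the range of the functions along that axis. Reaching slope $\lambda$ costs a factor $e^{-\mathcal O(N(\lambda))}$ in range. A second stage hides a mean estimation problem with noise $\lambda$ in the remaining range.

Choosing $\lambda$ where the two terms in **Theorem 4.1** are equal gives our main result.

**Corollary 4.1.** *Let $\Phi_a(K):=\inf_{\lambda>0}\{\lambda/\sqrt K+\sigma e^{-aN(\lambda)}\}$. Then*
$$\tfrac{c'}2\,D\,\Phi_C(K)\le\mathfrak R_K\le8D\,\Phi_c(K).$$
*In particular, $\mathfrak R_K\to0$ if and only if $\int_0^\infty ds/\mathcal S(s)=\infty$.*

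**Table 1** follows by computing $N$. For $\mathcal S\equiv\sigma$ we have $N(\lambda)=\lambda/\sigma$, and the best level is $\lambda\asymp\sigma\log K$. Thus comparing norms in place of vectors costs exactly one logarithm over the familiar rate $\sigma D/\sqrt K$. For $\mathcal S(s)=\sigma+\kappa s$ we have $e^{-aN(\lambda)}=(1+\kappa\lambda/\sigma)^{-a/\kappa}$, so $\Phi_a(K)\asymp_{a,\kappa}\sigma K^{-1/(2+2\kappa/a)}$.

**Remark 3.** In the instances of **Theorem 4.1**, every loss has slope at least $\lambda$ at the unique minimizer of $f$. Since $\lambda$ is arbitrary, **A2** and **B1** do not bound the noise at the solution.

## 5 Weakly convex optimization under reference growth

We now replace **B1** by the following assumption, where $\tau,\Delta>0$.

- **C1:** Every loss is $\tau$-weakly convex and nonnegative, and $f(x^1,\xi)\le\Delta$.

Put $\rho=2\tau$. Following [9], we measure stationarity by the gradient of the Moreau envelope $f_{1/\rho}(x):=\min_z\{f(z)+\frac\rho2\|z-x\|^2\}$. If $\hat x$ is the minimizer, then $\nabla f_{1/\rho}(x)=\rho(x-\hat x)\in\partial f(\hat x)$.

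**Theorem 5.1.** *Consider the problems satisfying **A1**, **A2** and **C1**.*

1. *If $N(\infty)=\infty$, then for every $\varepsilon>0$ some algorithm returns $x$ with $\|\nabla f_{1/\rho}(x)\|\le\varepsilon$ with probability at least $2/3$. Its number of samples depends only on $\mathcal S,\tau,\Delta,\varepsilon$, and is polynomial in $1/\varepsilon$ when $\mathcal S$ is affine.*
2. *If $N(\infty)<\infty$, there is $\varepsilon_0>0$ with the following property. For every $K$ there is a dimension in which every $K$-sample algorithm, on some problem, returns $x$ with $\|\nabla f_{1/\rho}(x)\|\ge\varepsilon_0$ with probability at least $1/2$.*

Part 1 needs no bounded level sets and no growth bound in terms of $\|x\|$. It uses Algorithm 1 inside an inexact proximal point loop, in the manner of Davis and Grimmer [10].

## 6 Conclusions

Comparable subgradient norms can replace both Lipschitz continuity and bounded variance as a condition for learning. The integral of $1/\mathcal S$ governs the rate, and its divergence is necessary and sufficient for dimension-free convergence. We have not determined the exact exponent for affine $\mathcal S$, the sharp rate in the weakly convex case, or the cost under a subgradient oracle.

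# Appendix

**Structure of the appendix.** **Section A** proves the upper bound, **Section B** the lower bound, and **Section C** the weakly convex theorem.

## A Proof of results in Sections 2 and 3

### A.1 Proof of Lemma 2.1

The conjugate of an infimal convolution is the sum of the conjugates [6]. Hence $h^\lambda(x)$ is the maximum of the concave function $p\mapsto\langle p,x\rangle-h^*(p)$ over $\|p\|\le\lambda$, and $\partial h^\lambda(x)$ is the set of maximizers. Without the constraint, the supremum is $h(x)$ and the set of maximizers is $\partial h(x)$.

If $|\partial h|(x)\le\lambda$, the two values agree and so do the shortest maximizers. Otherwise every constrained maximizer has norm $\lambda$, since an interior one would be a global maximizer. This proves part 1.

Part 2 is the optimality condition for (2). Part 3 holds because $h^\lambda(x)$ is a minimum of nondecreasing affine functions of $\lambda$. ∎

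### A.2 Proof of Lemma 3.1

Let $x^\star$ minimize $f$, with $\|x^\star-x^1\|\le D$. Strong convexity of the subproblem gives
$$f(x^{k+1},\xi^k)+\tfrac\gamma2\|x^{k+1}-x^k\|^2\le f(x^\star,\xi^k)+\tfrac\gamma2\big(\|x^k-x^\star\|^2-\|x^{k+1}-x^\star\|^2\big).$$
Since $\frac\gamma2t^2\ge\lambda t-\frac{\lambda^2}{2\gamma}$, the left side is at least $f^\lambda(x^k,\xi^k)-\frac{\lambda^2}{2\gamma}$. Take expectations, sum over $k\le K$, and use convexity of $F^\lambda$:
$$\mathbb EF^\lambda(\bar x)-f^\star\le\frac{\gamma D^2}{2K}+\frac{\lambda^2}{2\gamma}=\frac{\lambda D}{\sqrt K}.\qquad∎$$

### A.3 Proof of Lemma 3.2

We drop $\lambda$ and $x$ from the notation. By **Lemma 2.1** and **A2**, every loss has slope at most $\lambda+\mathcal S(\lambda)$ at $y_\xi$. By convexity,
$$f(y_\xi,\xi')\le f(y_{\xi'},\xi')+(\lambda+\mathcal S(\lambda))(r_\xi+r_{\xi'}).$$
Averaging over independent $\xi,\xi'$ and using $\mathbb Ef(y_{\xi'},\xi')=F^\lambda(x)-\lambda\mathbb Er_{\xi'}$ gives (4).

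At $z$, every loss has slope at most $\sigma$ and has a minimizer within distance $2D$. Hence $f(z,\xi)\le\min f(\cdot,\xi)+2\sigma D$ for every $\xi$, which gives the second claim. It also shows that the minima, and therefore the envelopes, are integrable. ∎

### A.4 Proof of Lemma 3.3

Assume $\lambda=1$ and $z=0$, and put $\delta=7\eta\le1/12$. Define
$$\omega(r)=r\big(\tfrac13+\delta\log(9R/r)\big),\qquad\omega(0)=0.$$
On $(0,3R]$ we have $\omega'(r)=\omega(r)/r-\delta\ge1/3$. On pairs with $r=\|x-y\|\le3R$, consider
$$\Psi(x,y)=u(x)-u(y)-\omega(r)-\tfrac A2\big(\|x\|-R-\tfrac r8\big)_+^2-\tfrac A2\big(\|y\|-R-\tfrac r8\big)_+^2,\qquad A=\frac{768}R.$$

Suppose the lemma fails. Then $\Psi$ is positive somewhere. Since $u(x)-u(y)\le6R$, it attains a positive maximum at some pair $(x,y)$. If $r=3R$, one of the two points has norm at least $3R/2$, and its penalty is at least $AR^2/128=6R$. So $0<r<3R$ at the maximum.

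Set
$$\mathbf e=\frac{x-y}r,\qquad t=A\big(\|x\|-R-\tfrac r8\big)_+,\qquad t'=A\big(\|y\|-R-\tfrac r8\big)_+,$$
$$T=t+t',\qquad w=\omega'(r)-\frac T8.$$
Let $\nu=x/\|x\|$ and $\nu'=y/\|y\|$. These are needed only when $t>0$ and $t'>0$, respectively. The terms subtracted from $u(x)-u(y)$ are differentiable. Their gradient is $w\mathbf e+t\nu$ in $x$ and $-w\mathbf e+t'\nu'$ in $y$.

Let $p$ be the shortest element of $\partial h_1(x)$, and let $q$ be the shortest element of $\partial h_2(y)$. If we replace $h_1$ in the first variable by its affine minorant with gradient $p$, then $x$ remains a local maximizer. The same applies to $h_2$ and $q$ in the second variable. The optimality conditions give
$$p-w\mathbf e-t\nu\in\partial h_2(x),\qquad q+w\mathbf e-t'\nu'\in\partial h_1(y).$$
By monotonicity and the slope bound at $0$, every $v\in\partial h_2(x)$ satisfies $\langle v,\nu\rangle\ge-1/32$. The same holds for $\partial h_1(y)$ and $\nu'$. Therefore
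$$\|p-w\mathbf e\|^2\ge|\partial h_2|(x)^2+t^2-\frac t{16},\qquad\|q+w\mathbf e\|^2\ge|\partial h_1|(y)^2+t'^2-\frac{t'}{16}.$$
The squared slopes of $h_1$ and $h_2$ differ by at most $2\eta$. Averaging the two inequalities yields
$$2\eta\ge w(a-w)+\frac{T^2}4-\frac T{32},\qquad a:=\langle p-q,\mathbf e\rangle.\tag{5}$$
Here $a\le2$. Convexity gives $ra\ge u(x)-u(y)>\omega(r)$, so $a-w>\delta+T/8$.

If $w\ge0$, the right side of (5) is at least
$$\omega'(r)\delta+T\Big(\frac{\omega'(r)-\delta}8-\frac1{32}\Big)+\frac{15}{64}T^2\ge\frac\delta3>2\eta.$$
If $w<0$, then $wa\ge2w\ge\frac23-\frac T4$ and $w^2\le T^2/64$. The right side of (5) is then at least
$$\tfrac23-\tfrac9{32}T+\tfrac{15}{64}T^2>\tfrac12>2\eta.$$
Both cases contradict (5). ∎

### A.5 Proof of Lemma 3.4

Fix $x$ and put $\phi(\lambda)=f^\star-F^\lambda(x)$. This function is nonincreasing, and $\phi\le2\sigma D$ by **Lemma 3.2**. Part 3 of **Lemma 2.1** gives
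$$\phi(s)\ge\phi(s')+(s'-s)\,\mathbb Er_\xi^{s'}(x)\qquad(0<s<s').\tag{6}$$
Let $\eta=\mathcal S(\lambda)/\lambda$ and $c_0=1/12100$. We claim that whenever $\phi(\lambda)>0$,
$$\phi(\lambda)\le e^{-c_0/\eta}\,\phi(\lambda/128).\tag{7}$$

**Case 1: $\eta>1/6000$.** Since $f\ge f^\star$, relation (4) gives $\phi(\lambda)\le(1+2\eta)\lambda\,\mathbb Er_\xi^\lambda(x)$. By (6),
$$\phi(\lambda/128)\ge\Big(1+\frac{127}{128(1+2\eta)}\Big)\phi(\lambda).$$
Now (7) follows from $1+2\eta\le6002\eta$ and $1+t\ge e^{t/2}$ for $t\in[0,1]$.

**Case 2: $\eta\le1/6000$.** Fix $\xi$ and put
$$y=y_\xi^{5\lambda/6}(x),\qquad r=\|y-x\|,\qquad z=y_\xi^{\lambda/64}(x),\qquad R_\xi=\|z-x\|.$$
Supergradients of a concave function are nonincreasing, so $r\le R_\xi$. Thus $x$ and $y$ lie within $2R_\xi$ of $z$. By **A2**, all losses have slope at most $\lambda$ at $y$ and at most $\lambda/32$ at $z$. In particular $F^\lambda(y)=f(y)\ge f^\star$, so
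$$0<\phi(\lambda)\le F^\lambda(y)-F^\lambda(x),$$
and $r>0$. For the fixed sample,
$$f^\lambda(y,\xi)-f^\lambda(x,\xi)\le f(y,\xi)-f^{5\lambda/6}(x,\xi)=-\tfrac56\lambda r.$$

By **Lemma 2.1** and **A2**, the slopes of $f^\lambda(\cdot,\xi')$ and $f^\lambda(\cdot,\xi)$ differ by at most $\mathcal S(\lambda)=\eta\lambda$ everywhere. Apply **Lemma 3.3** to this pair and average over $\xi'$:
$$\phi(\lambda)\le\lambda r\Big(7\eta\log\frac{18R_\xi}r-\frac12\Big)\le\frac{126}e\,\eta\,\lambda R_\xi\,e^{-1/(14\eta)}.$$
The last step maximizes over $r>0$.

Since $\phi(\lambda/64)>0$, relation (6) gives $\lambda\,\mathbb ER_\xi\le128\,\phi(\lambda/128)$. Averaging over $\xi$ and using $128\cdot126/e<6000$ proves (7).

Finally, the lemma is trivial if $\phi(\lambda)\le0$. Otherwise iterate (7) along $s_i=\lambda/128^i$, $i\ge0$. Monotonicity of $\mathcal S$ gives
$$N(128s_i)-N(s_i)\le\frac{127s_i}{\mathcal S(s_i)},$$
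so $\sum_is_i/\mathcal S(s_i)\ge N(\lambda)/127$. The lemma follows with $c_1=c_0/127$. ∎

### A.6 Proof of Theorem 3.1

The case $N(\lambda)<1$ follows from **Lemma 3.2**. Assume $N(\lambda)\ge1$. Let $\lambda_0\ge0$ be the smallest number with $\int_{\lambda_0}^\lambda ds/(s+2\mathcal S(s))\le1/4$.

If $s\in(\lambda_0,\lambda]$ and $\mathcal S(s)\le s$, then $(s-\lambda_0)/(3s)\le1/4$, so $s\le4\lambda_0$. Hence $1/\mathcal S(s)\le3/(s+2\mathcal S(s))$ for $4\lambda_0<s\le\lambda$. By concavity of $N$,
$$N(\lambda)\le N(4\lambda_0)+\tfrac34\le4N(\lambda_0)+\tfrac34.$$
It follows that $N(\lambda_0)\ge N(\lambda)/16>0$. So $\lambda_0>0$, and the integral equals $1/4$.

Condition on $\bar x$, which is independent of $\xi^K$, and integrate (4) against the density of $s$. By part 3 of **Lemma 2.1**,
$$\mathbb E[f(y)\mid\bar x]\le F^\lambda(\bar x)+4\int_{\lambda_0}^\lambda\mathbb E_\xi r_\xi^s(\bar x)\,ds=5F^\lambda(\bar x)-4F^{\lambda_0}(\bar x).$$
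Therefore
$$\mathbb Ef(y)-f^\star\le5\,\mathbb E[F^\lambda(\bar x)-f^\star]+4\,\mathbb E[f^\star-F^{\lambda_0}(\bar x)].$$
**Lemmas 3.1** and **3.4** complete the proof. ∎

## B Proof of results in Section 4

Multiplying the losses by $a>0$ replaces $\mathcal S$ by $a\mathcal S(\cdot/a)$ and $\lambda$ by $a\lambda$, and leaves $N(\lambda)$ unchanged. Replacing a loss $h$ by $ah(\cdot/a)$ preserves its slopes and rescales $D$. So we may assume $\sigma=141$, $D=3$ and $x^1=0$.

Define
$$\mathcal S_0(u):=\frac1{141}\,\mathcal S\Big(\frac{(u-25)_+}{200}\Big),\qquad N_0(u):=\int_0^u\frac{ds}{\mathcal S_0(s)}.$$
Then $\mathcal S_0(0)=1$ and $N_0(u)\le25+28200\,N(u/200)$.

### B.1 Auxiliary lemmas

Every $B\ge1$ can be written uniquely as $B=\ell(B)+g(B)$ with $\ell(B)\ge0$ and $g(B)=\mathcal S_0(\ell(B))$. Both $\ell$ and $g$ are nondecreasing, so both are $1$-Lipschitz. Set $B_0=0$, $B_1=1$ and $v_1=1$. For $j\ge1$, put
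$$\ell_j=\ell(B_j),\qquad g_j=g(B_j),\qquad B_{j+1}=B_j+g_j,$$
$$b_j=\sqrt{B_j^2-B_{j-1}^2},\qquad v_{j+1}=v_j\Big(1-\frac{\ell_{j+1}}{2B_{j+1}}\Big).$$
Then $B_{j+1}\le2B_j$ and $g_{j+1}\le2g_j$. The sequence $b_j$ is nondecreasing, $b_1=1$, and
$$\tfrac12B_jg_j\le b_j^2\le2B_jg_j.$$
Let $J\ge1$ be the first index with $B_J\ge\lambda$. Put $m=\lceil B_J/g_J\rceil$ and $M=25+28200N(\lambda)$.

**Lemma B.1.** *We have $v_J\ge e^{-8M}$ and $m\le M+2$.*

*Proof.* Since $B_{J+1}\le\max\{2,4\lambda\}$, we have $N_0(B_{J+1})\le M$. Using $\ell'+g'=1$ almost everywhere,
$$\frac{\ell}{Bg}\le\frac{\ell'}g+\frac{\ell g'}{g^2}=\frac{2\ell'}g-\Big(\frac\ell g\Big)'.$$
The interval $[B_j,B_{j+1}]$ has length $g_j$, and on it $\ell/(Bg)\ge\ell_j/(4B_jg_j)$. Since $\ell(1)=0$,
$$\sum_{j\le J}\frac{\ell_j}{B_j}\le4\int_1^{B_{J+1}}\frac{\ell}{Bg}\,dB\le8N_0(\ell_{J+1})\le8M.$$
The bound on $v_J$ follows from $1-t/2\ge e^{-t}$ on $[0,1]$. Also $m\le2+\ell_J/g_J\le2+N_0(\ell_J)\le2+M$. ∎

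For $w\in\mathbb R^J$, let $\varphi(w)=\sum_jb_j|w_j|/v_j$. For $\chi\in\{\pm1\}$ and $W\ge0$, the subgradients of $\chi\langle b,\cdot\rangle+W\varphi$ at $w$ are the vectors
$$p_j=b_j\Big(\chi+\frac{W\zeta_j}{v_j}\Big),\qquad\zeta_j\in\partial|\cdot|(w_j).\tag{8}$$

**Lemma B.2.** *Let $1\le k\le J$ and let $p$ be as in (8).*

1. *If $W\le v_k$, then $\big|\sum_{j\le k}p_j^2-B_k^2\big|\le24B_kg_k$.*
2. *If $W\le v_k$ or $w_k\ne0$, then $\|p\|\ge\max\{B_k-128g_k,\ \ell_k/200\}$.*

*Proof.* Let $Q_k=\sum_{j\le k}b_j^2v_k/v_j$. We show by induction that $Q_k\le8B_kg_k$. If $\ell_k\le B_k/2$, which includes $k=1$, then $Q_k\le B_k^2\le2B_kg_k$. Otherwise $Q_k\le\frac34Q_{k-1}+b_k^2\le8B_kg_k$. In part 1 the error is at most $3Q_k$, which proves it.

If $w_k\ne0$, put $t=W/v_k$. Then $p_j^2\ge b_j^2(1-2W/v_j)$ for $j<k$, and $p_k^2\ge b_k^2(1-t)^2$. Hence
$$\|p\|^2\ge B_k^2-2tQ_k+t^2b_k^2\ge B_k^2-\frac{Q_k^2}{b_k^2}\ge B_k^2-128B_kg_k.$$
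Together with part 1, this gives $\|p\|\ge B_k-128g_k$ under either hypothesis.

The bound $\|p\|\ge\ell_k/200$ now follows if $g_k\le B_k/256$, and it is trivial if $k=1$. In the remaining case, $b_{k-1}^2\ge B_kg_k/8\ge B_k^2/2048$. If $W\le(v_{k-1}+v_k)/2$, we use coordinate $k-1$. Otherwise $w_k\ne0$, and we use coordinate $k$. Either way,
$$\|p\|\ge b_{k-1}\frac{v_{k-1}-v_k}{2v_{k-1}}=\frac{b_{k-1}\ell_k}{4B_k}\ge\frac{\ell_k}{200}.\qquad∎$$

### B.2 Proof of Theorem 4.1

**The losses.** From now on write $B=B_J$, $g=g_J$ and $v=v_J$. Put
$$\beta=\frac B{\sqrt m},\qquad\delta_l=\frac{2^{-l}v}\beta,\qquad d=\Big\lceil\max\big\{2K,\ (2^{m+3}B/v)^2\big\}\Big\rceil,\qquad\mu=\frac B{\sqrt d}.$$
Then $\frac12\le\beta^2\le Bg$ and $\mu\le2^{-m-3}v\le\frac1{16}$. By **Lemma B.1**, there are absolute constants $c'',C>0$ with
$$\mu\ge\tfrac12\min\{B/\sqrt K,\ 2^{-m-3}v\}\ge c''\min\{\lambda/\sqrt K,\ e^{-CN(\lambda)}\}.\tag{9}$$

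The variable is $x=(w,z_1,\dots,z_m)\in\mathbb R^J\times(\mathbb R^d)^m$. Define the convex functions
$$P_l(x)=\varphi(w)+\sum_{j=1}^l\frac{2\|z_j\|_\infty}{\delta_j}+\frac{l+1}{2(m+1)},\qquad0\le l\le m.$$
The instance depends on hidden signs $\theta\in\{\pm1\}^d$. A sample $\xi=(\chi,i)$ is uniform on $\{\pm1\}\times\{1,\dots,d\}$. Set
$$h_\xi(x)=\chi\langle b,w\rangle+\beta\sum_{l=1}^m\max\big\{\theta_iz_{l,i},\ \|z_l\|_\infty+\delta_l(P_{l-1}(x)-1)\big\}.$$
Let $\iota$ be the indicator function of $X=\{x:\varphi(w)\le1\}$. Let $H(x)=\frac12\|x\|^2$ for $\|x\|\le2$, and $H(x)=2\|x\|-2$ otherwise. Choose $L$ larger than the Lipschitz constants of all the functions $h_\xi+\mu H$, and define
$$f(\cdot,\xi):=(h_\xi+\mu H+\iota)^L.$$
This loss is finite and convex. It is at least $h_\xi+\mu H$ everywhere, with equality on $X$.

**Verification of A2.** Fix $x\in X$, and let $s_\xi$ be the slope of $h_\xi+\iota$ at $x$. We first show that
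$$s_\xi\le s_{\xi'}+140\,\mathcal S_0(200s_{\xi'}).\tag{10}$$

Let $q$ be the first index in $\{0,\dots,m\}$ with $P_q(x)>1$, or $q=m$ if there is none. For every sample, the first entry of the $l$-th maximum is strictly larger when $l<q$, and the second entry is strictly larger when $l>q$. So near $x$, the function $h_\xi+\iota$ is the sum of a function of $(w,z_1,\dots,z_q)$ and a function of $(z_{q+1},\dots,z_m)$ that does not depend on $\xi$.

Let $A_\xi$ be the slope of the first function. Then $s_\xi^2-A_\xi^2$ is nonnegative and independent of $\xi$. Hence $s_\xi\ge A_\xi$ and $|s_\xi-s_{\xi'}|\le|A_\xi-A_{\xi'}|$. Since $g_k=\mathcal S_0(\ell_k)$, it suffices to find an index $k$ such that
$$A_\xi\ge\ell_k/200\quad\text{and}\quad|A_\xi-A_{\xi'}|\le140g_k\qquad\text{for all }\xi,\xi'.\tag{11}$$

*Case $\varphi(w)=1$.* Here $q=0$. The normal cone to $\{\varphi\le1\}$ is $\mathbb R_+\partial\varphi(w)$. So $A_\xi$ is the least norm of a vector (8) with $W\ge\beta\sum_l\delta_l$, and $\beta\sum_l\delta_l<v$.

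Let $k$ be the last index with $w_k\ne0$. Take $W=v_k$ and $\zeta_j=-\chi v_j/v_k$ for $j>k$. These coordinates of $p$ then vanish, and part 1 of **Lemma B.2** gives $A_\xi\le B_k+12g_k$. Part 2 gives $A_\xi\ge\max\{B_k-128g_k,\ell_k/200\}$. This proves (11).

*Case $\varphi(w)<1$.* Take any subgradient of the first function. Let $\alpha\in[0,1]$ be its weight on the second entry of the $q$-th maximum, with $\alpha=0$ if $q=0$. Put
$$W=\beta\Big(\alpha\delta_q+\sum_{l>q}\delta_l\Big)\le\min\{v,\ 2\beta\delta_q\}.$$
The blocks of this subgradient are as follows.

- The $w$-block has the form (8). By **Lemma B.2** with $k=J$, its norm is at least $\ell_J/200$, and its squared norm is within $24Bg$ of $B^2$.
- For $1\le j<q$, the $z_j$-block is within distance $2W/\delta_j\le4\beta\,2^{j-q}$ of a vector of norm $\beta$. Its squared norm is within $\beta^2(8\cdot2^{j-q}+16\cdot4^{j-q})$ of $\beta^2$. These errors sum to at most $14\beta^2$.
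- If $q\ge1$, the $z_q$-block has norm at most $3\beta$. Its squared norm is within $8\beta^2$ of $\beta^2$.

Since $\beta^2\le Bg$, the total squared norm is within $46Bg$ of $B^2+q\beta^2$. Thus $|A_\xi-\sqrt{B^2+q\beta^2}|\le46g$, which proves (11) with $k=J$.

This establishes (10). By **Lemma 2.1**, $\mathsf{Lip}(x,\xi)$ equals the slope of $h_\xi+\mu H+\iota$ on $X$. That slope differs from $s_\xi$ by at most $2\mu\le1/8$. With $s=\mathsf{Lip}(x,\xi')$, relation (10) gives
$$\mathsf{Lip}(x,\xi)\le s+\tfrac14+140\,\mathcal S_0(200s+25)\le s+\mathcal S(s).$$
Outside $X$, all slopes equal $L$. So **A2** holds.

**Minimizers of the losses.** On $X$ we have $\|w\|\le1$ and $|\langle b,w\rangle|\le1$. Hence
$$f(x,\xi)\ge\beta\sum_l\|z_l\|_\infty-2\quad(x\in X),\qquad f(0,\xi)=0.\tag{12}$$
The minimum over $X$ is attained, and it is the global minimum by the definition of the envelope. Setting $z_{l,i'}=0$ for all $l$ and all $i'\ne i$ does not increase the loss. So some minimizer has $\|z\|\le\sum_l\|z_l\|_\infty\le2/\beta$, and its norm is at most $3$.

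**Minimizer of the mean.** Let $x^\theta$ be the unit vector with $w=0$ and $z_{l,i}=-\theta_i/\sqrt{md}$. Keeping the first entry of each maximum and averaging gives
$$f(x)\ge\mu\big(H(x)-\langle x^\theta,x\rangle\big)\qquad\text{for all }x.$$
Equality holds at $x^\theta$, because $P_m(x^\theta)\le\frac12+2^{m+2}\mu/v\le1$. Therefore
$$f(x)-f(x^\theta)\ge\frac\mu2\|x-x^\theta\|^2\qquad\text{if }\|x-x^\theta\|\le1.\tag{13}$$
So $x^\theta$ is the unique minimizer of $f$, and **B1** holds with $D=3$. At $x^\theta$, the gradient of each loss in $w$ is $\chi b$, which has norm $B\ge\lambda$. This proves **Remark 3**.

**Estimation.** Draw $\theta$ uniformly. The samples involve at most $K\le d/2$ of its coordinates. Given the samples and the algorithm's randomness, flipping all unseen signs preserves the law of $\theta$ and moves $x^\theta$ by at least $\sqrt2$. Hence, for some $\theta$, the output $y$ satisfies
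$$\mathbb P\big\{\|y-x^\theta\|\ge1/\sqrt2\big\}\ge\tfrac12.\tag{14}$$
On this event, (13) and convexity give $f(y)-f^\star\ge\mu/4$. Thus $\mathfrak R_K\ge\mu/8$, and (9) completes the proof. ∎

## C Proof of results in Section 5

### C.1 Proof of Theorem 5.1, part 1

Put
$$T=\lfloor11\rho\Delta/\varepsilon^2\rfloor+1,\qquad a=\sqrt{2\Delta/\rho}+\varepsilon/\rho,\qquad D=Ta.$$

**The subproblem.** Suppose $\|x-x^1\|\le(T-1)a$, and let $h_\xi=f(\cdot,\xi)+\frac\rho2\|\cdot-x\|^2$. This function is $\frac\rho2$-strongly convex. Comparing with its value at $x^1$ and using **C1** shows that its minimizer lies within $D$ of $x$. The same holds for the mean of the $h_\xi$.

If $s=|\partial h_{\xi'}|(z)$, strong convexity gives $\rho\|z-x\|\le2s+\rho D$. Hence $\mathsf{Lip}(z,\xi')\le3s+\rho D$. It follows that the losses $h_\xi$ satisfy **A2** with
$$\widetilde{\mathcal S}(s)=4s+2\rho D+\mathcal S(3s+\rho D).$$

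We claim that $\int^\infty ds/\widetilde{\mathcal S}(s)=\infty$. Substituting $u=3s+\rho D$, it suffices to show $\int^\infty du/(2u+\mathcal S(u))=\infty$. If $\mathcal S(u)\le u$ for arbitrarily large $u$, each corresponding interval $[u/2,u]$ contributes at least $1/6$. Otherwise the integrand is eventually at least $1/(3\mathcal S(u))$.

By **Theorem 3.1**, a number of samples depending only on $\mathcal S,\tau,\Delta,\varepsilon$ solves the subproblem with expected error at most $\varepsilon^2/(192\rho T)$. This number is polynomial in $1/\varepsilon$ when $\mathcal S$ is affine. By strong convexity and Markov's inequality, the output is within $\varepsilon/(4\rho)$ of $\hat x$ with probability at least $1-1/(3T)$.

**The outer loop.** For $t=1,\dots,T$, let $x^{t+1}$ be this output for the center $x^t$, computed from fresh samples. Return the first $x^t$ with $\rho\|x^{t+1}-x^t\|\le3\varepsilon/4$.

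Suppose all rounds so far were accurate. If the test succeeds, then $\|\nabla f_{1/\rho}(x^t)\|\le\varepsilon$. If it fails, then $\rho\|\hat x^t-x^t\|>\varepsilon/2$, and
$$f_{1/\rho}(x^{t+1})\le f(\hat x^t)+\frac\rho2\|x^{t+1}-\hat x^t\|^2\le f_{1/\rho}(x^t)-\frac{3\varepsilon^2}{32\rho}.$$
The envelope therefore stays in $[0,\Delta]$, and every step has length at most $a$. So the subproblem bound applies in each round, and the test cannot fail $T$ times. A union bound gives success probability at least $2/3$. ∎

### C.2 Proof of Theorem 5.1, part 2

Use the instances of **Section B** with $\lambda=\sqrt K$. Since $N(\infty)<\infty$, relation (9) gives $\mu\ge\mu_0$ for some $\mu_0>0$ independent of $K$. By (12), the losses $f(\cdot,\xi)+2$ are nonnegative and equal $2$ at the origin.

The two rescalings in **Section B** make these losses satisfy **A2** and **C1** for the given $\mathcal S$ and $\Delta$. The scaling factors do not depend on $K$. So it suffices to treat the normalized instance with an arbitrary fixed $\rho>0$.

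By (13) and convexity, $f$ has slope at least $\mu/4$ at every point whose distance from $x^\theta$ is at least $1/2$. On the event in (14), either $\|\hat y-x^\theta\|\ge1/2$ or $\|y-\hat y\|\ge1/5$. Since $\rho(y-\hat y)\in\partial f(\hat y)$, we obtain
$$\|\nabla f_{1/\rho}(y)\|\ge\min\{\mu_0/4,\ \rho/5\}$$
with probability at least $1/2$. ∎
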